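\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\renewcommand{\Pr}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1 \rVert_\infty}

\title{Constant Mean Latency per Hop\\ under Symmetric Interference Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packets are injected into a wireless network by Poisson processes and follow arbitrary fixed paths. We show that if the injection rate is below an absolute constant with respect to a symmetric linear interference measure, then every path of length $d$ can be served with long-run mean latency $O(d)$. The bound does not depend on the size or density of the network, on the rate of the path, or on how much a path interferes with itself. The known transformation of static algorithms for linear interference measures loses a factor that is polylogarithmic in the network size.

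For conflict graphs, we give a distributed, collision-free protocol with mean latency at most $2\e d$ at rate $1/(2\e)$. It uses idealized instantaneous carrier signals, but no global clock and no knowledge of the network or the traffic. It is $2\e\kappa$-competitive if neighborhoods have independence number at most $\kappa$. This ratio is optimal up to a constant factor among all protocols whose latency is independent of the network size. For weighted interference, we obtain mean latency at most $36d$ at rate $1/54$ by a centralized online protocol whose computation time we do not bound. In the SINR model, with a bounded ratio of link lengths and a noise margin, this protocol is constant-competitive in every metric space.
\end{abstract}

\section{Introduction}
A packet that has to cross $d$ links needs at least $d$ time steps. In a wireline network with stochastic traffic and moderate load, $O(d)$ steps also suffice on average, however large the network is. It is natural to ask whether interference destroys this property.

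Kesselheim~\cite{Kesselheim2012} introduced a framework in which this question can be posed for many interference models at once. A matrix describes how strongly the links affect each other, and the load is the largest amount of interference that arrives at a link per time step. He showed how to turn static scheduling algorithms into stable dynamic protocols. These protocols advance a packet by one hop per time frame. A frame is long enough to make an overload unlikely anywhere in the network. As a result, the latency in a network of size $m$ is $d$ times a polylogarithm of $m$, and the nodes have to know $m$, the injection rate, and a global clock.

Shortening the frames to constant length does not work. A constant fraction of the hops is then delayed, so a packet with a long path is delayed many times. Delayed packets move on together and cause further overloads. Moreover, many consecutive links of a path may interfere with the same link, so an overload can last as long as a path. After a few hops, there is no independence left to which a Chernoff bound could be applied.

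We therefore do not try to make overloads rare. Instead, we let packets slow each other down in a way that keeps the stationary distribution of the entire network explicit. The task is to find a slow-down that is strong enough to leave room for every transmission, and weak enough to cost only constant time per hop.

\subsection{Our Contribution}
Let $V$ be a symmetric interference matrix and let $F(\ell)$ be the traffic on link $\ell$. The injection rate is $\lambda = \norm{V F}$. Our latency bounds hold separately for each path. They concern stochastic injection and are long-run means or, equivalently, steady-state expectations.

Our first protocol is for conflict graphs. On each hop, a packet runs a timer of length two, which stops while a conflicting packet that arrived later is present. The packet is transmitted when the timer is half-way through. This rule needs one counter per packet and two anonymous, instantaneous signals. We show that it never causes a collision, and we determine the mean time per hop exactly. It is twice a ratio of two values of the independence polynomial of the conflict graph. The protocol is stable whenever $2F$ satisfies Shearer's condition for the Lov\'asz Local Lemma. In particular, the mean latency is at most $2\e d$ if $\lambda \le 1/(2\e)$ (Theorem~\ref{thm:graph}).

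Our second protocol handles arbitrary weights, where a transmission can be destroyed by many weak interferers together. It is centralized, and we do not bound its computation time. The speeds of its timers are defined by counting ordered forests on the packets. We show that these speeds give each hop a time window whose length is at least twice the total interference of all hops competing with it. Hence no packet ever falls behind its timer. The mean latency is at most $36d$ if $\lambda \le 1/54$ (Theorem~\ref{thm:weighted}).

In the SINR model with a noise margin and a bounded ratio of link lengths, throughput and latency are thus both optimal up to constant factors. The protocol is centralized in general metrics and distributed in the plane with path-loss exponent above two. For conflict graphs whose neighborhoods have independence number at most $\kappa$, the competitive ratio is $2\e\kappa$. On some of these graphs, every protocol with a ratio below $\kappa/4$ has mean latency $\Omega(m/\kappa)$ (Theorem~\ref{thm:lower}). For static instances with symmetric interference measure $I$ and dilation $D$, we obtain a random schedule that delivers each packet in expected time $O(I+D)$.

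The results do not subsume those of~\cite{Kesselheim2012}, which also cover adversarial injection, acknowledgement-based feedback, and asymmetric measures. For asymmetric measures, we lose a factor of $O(\log m)$ in both rate and latency (Corollary~\ref{cor:onesided}).

\subsection{Related Work}
For wireline networks with simple paths, Leighton, Maggs and Rao~\cite{LMR} proved that the optimal static schedule length is linear in congestion plus dilation. Scheideler and V\"ocking~\cite{SV} transferred static routing algorithms to dynamic injection. On the multiple-access channel, Goldberg et al.~\cite{GMPS} achieve constant expected delay using acknowledgements and a global clock. In contrast, no backoff protocol is stable with an infinite population~\cite{GL}.

In the SINR model, Fangh\"anel et al.~\cite{FKV} schedule $n$ static multi-hop requests with linear powers in $O(I + D\log^2 n)$ steps. Stable protocols were given by Kesselheim~\cite{Kesselheim2012} and, for single-hop traffic, by \'Asgeirsson et al.~\cite{AHM}. Both use frames of polylogarithmic length. On conflict graphs, carrier sensing allows optimal throughput~\cite{JW,SST}, but these protocols have no latency bound independent of the network size. Shah, Tse and Tsitsiklis~\cite{STT} give computational obstacles to combining high throughput and low delay in general.

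The closest earlier result is by Jagabathula and Shah~\cite{JS}. For the model in which links conflict if they share a node, they obtain latency $O(d)$ for each flow at a constant loss in throughput. For other scheduling constraints, their loss depends on a covering parameter of the constraints. Like El Gamal et al.~\cite{EMPS} before them, they let the real network follow a virtual network of preemptive last-in-first-out queues. Shah, Walton and Zhong~\cite{SWZ} follow a virtual bandwidth-sharing network instead, with bounds that depend on the number of constraints. We take the idea of a virtual network from these papers. The stationary distribution in Section~\ref{sec:timers} is a version of the classical insensitivity theorems~\cite{Kelly,Whittle,BP}.

To our knowledge, the two disciplines that we plug into this method are new, as are the arguments that turn them into transmissions and the resulting bounds with absolute constants. The analysis of the first discipline uses the Cartier--Foata identity for heaps of pieces~\cite{CF,Viennot}. It also uses the standard induction for the independence polynomial, known from the Local Lemma and the hard-core gas~\cite{Shearer,SS}.

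\section{Formal Definition of the Model}
\label{sec:model}
The network has a set $E$ of $m$ links. A path is any finite sequence of consecutive links, with repetitions allowed. Time is continuous, and a transmission takes one unit. The protocol in Section~\ref{sec:weighted} starts transmissions only at integer times, so it also works with time slots.

Interference is described by a symmetric matrix $V \in [0,1]^{E\times E}$ with $V_{\ell,\ell}=1$. We assume that a transmission on $\ell$ succeeds if, throughout its duration, the links $\ell'$ of the other ongoing transmissions satisfy $\sum_{\ell'} V_{\ell,\ell'} < 1$. If packets $x$ and $y$ are currently at links $\ell$ and $\ell'$, we write $V_{x,y}$ for $V_{\ell,\ell'}$.

A \emph{conflict graph} is the case that all entries are $0$ or $1$. Two links \emph{conflict} if their entry is $1$, and $N[\ell]$ is the set of links that conflict with $\ell$, including $\ell$ itself. When comparing protocols on a conflict graph, we assume that successful transmissions on conflicting links cannot overlap in time.

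The matrices $W$ in~\cite{Kesselheim2012} need not be symmetric. For those describing fixed powers or conflict graphs, the matrix $V_{\ell,\ell'} = \max\{W_{\ell,\ell'}, W_{\ell',\ell}\}$ satisfies our assumption. It accounts for the interference that a link causes as well as the interference that it suffers.

\subsection{Injection Model}
There is a finite collection of paths. Packets for path $P$ are injected by a Poisson process of rate $\lambda_P > 0$, independently for different paths. Let $F(\ell)$ be the sum of $\lambda_P$ over all occurrences of $\ell$ in paths $P$. Links without traffic are ignored. The \emph{injection rate} is $\lambda = \norm{VF}$.

The network is initially empty. The \emph{latency} of a packet is the time from its injection to its delivery. The \emph{mean latency} of a path is the limit superior of the average latency of its first $n$ packets. All bounds on it hold almost surely. A protocol is \emph{stable} if the expected latency of a packet is bounded uniformly in its injection time. It is \emph{$\gamma$-competitive} if it is stable whenever some protocol is stable with all rates multiplied by $\gamma$. We will use that traffic can only be served stably if it is dominated by a convex combination of sets of links that can succeed simultaneously.

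In the stochastic model of~\cite{Kesselheim2012}, there are finitely many independent generators. In each time slot, a generator injects a packet with some probability $p$ and draws its path from a fixed distribution. This model reduces to ours.

\begin{observation}
Suppose each generator knows its own distribution and may add dummy packets. Then our results hold for generators, with a loss of a factor of $4$ in the rate and of a constant factor in the mean latency.
\end{observation}

\begin{proof}
If $p \le 1/2$, let $a = -\ln(1-p) \le 2p$. On each injection, draw $N$ from the Poisson distribution with mean $a$, conditioned on $N\ge1$. Add $N-1$ dummies with independent paths, and release the $N$ packets at independent uniform times in the next unit interval.

If $p > 1/2$, keep the packets in a FIFO queue. At the points of a Poisson process of rate $2 \le 4p$, release the first packet, or a dummy if the queue is empty. At most one packet arrives per time unit, so the expected waiting time is constant.

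In both cases the output is a Poisson process with independent paths. Treat the paths of different generators as distinct. On each path, at least a quarter of the packets are real in the long run. After release, their mean latency is therefore at most four times that of all packets on the path.
\end{proof}

\section{Balanced Timers}
\label{sec:timers}
Both protocols move packets by timers. A packet on path $P=(\ell_1,\dots,\ell_d)$ passes through the \emph{stages} $(P,1),\dots,(P,d)$. In stage $(P,j)$, it is at link $\ell_j$. We call its stay in one stage a \emph{visit}. At the beginning of a visit, the timer of the packet is set to $0$. When the timer reaches a fixed value $b$, the packet enters its next stage or leaves the network. In this section we only study the timers. Later, we make sure that each visit contains a successful transmission.

The speeds of the timers are set by a \emph{discipline}. A \emph{configuration} $c$ consists of a finite set of packets with their stages, together with one of finitely many values of some additional data. There is only one empty configuration. The discipline specifies the configurations $c+x$ and $c-x$ that result from inserting and removing a packet $x$, where $(c+x)-x=c$. A change of stage is a removal followed by an insertion. The discipline also assigns a speed $r_x(c)\in[0,1]$ to each packet $x$ in $c$. All of this depends on the packets only through their current links.

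\begin{definition}
A discipline is \emph{balanced} if every non-empty configuration has a packet of positive speed, and there are weights $\Psi(c)>0$ with $\Psi(\emptyset)=1$ such that
\[
r_x(c) = \begin{cases} \Psi(c-x)/\Psi(c) & \text{if } c = (c-x)+x, \\ 0 & \text{otherwise.}\end{cases}
\]
\end{definition}

For a non-negative vector $\rho = (\rho_\ell)_{\ell \in E}$, define
\[
H(\rho) = \sum_{n\ge0} \frac{1}{n!} \sum_{\ell_1,\dots,\ell_n \in E} \rho_{\ell_1}\cdots\rho_{\ell_n} \sum_c \Psi(c) \enspace.
\]
The inner sum ranges over all values of the additional data for packets $1,\dots,n$ at links $\ell_1,\dots,\ell_n$.

\begin{theorem}
\label{thm:timers}
Consider a balanced discipline, let $\rho = bF$, and assume $H(z\rho)<\infty$ for some $z>1$. Then the process has a unique stationary distribution. Under this distribution, a packet injected on $P=(\ell_1,\dots,\ell_d)$ stays in the network for an expected time of
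\[
L_P = b \sum_{j=1}^d \frac{\partial \ln H}{\partial \rho_{\ell_j}}(\rho) \enspace.
\]
If the network is initially empty, the average time of the first $n$ packets of $P$ converges to $L_P$ almost surely. Furthermore, a packet injected on $P$ at any given time stays for at most $H(\rho) L_P$ in expectation.
\end{theorem}

\begin{proof}
A state is a pair $(c,u)$, where $u$ lists the timers $u_x \in [0,b)$. Simultaneous events are processed in any fixed order. Each visit lasts at least $b$ time units, so there are only finitely many events in a bounded interval.

Let $\mu$ be the measure on states with density
\[
w(c) = \Psi(c) \prod_{x \in c} \lambda_{P(x)} \enspace,
\]
where $P(x)$ is the path of $x$. The density refers to counting measure on configurations of $n$ numbered packets and Lebesgue measure on their timers, divided by $n!$. The total mass of $\mu$ is $H(\rho)$. As $H(z\rho)<\infty$, the number of packets has a finite second moment under $\mu$. Since the discipline is balanced, every configuration $c$ and every new packet $x$ satisfy
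\begin{equation}
\label{eq:flux}
w(c+x)\, r_x(c+x) = \lambda_{P(x)}\, w(c) \enspace.
\end{equation}

Let $\mu_t$ be the measure obtained by running the process from $\mu$ for time $t<b$, and let $\Lambda = \sum_P \lambda_P$. We bound $\mu_t$ from below by listing three disjoint ways of reaching a state $(c,u)$.

\begin{itemize}
\item \emph{No event.} Suppose $u_x \ge r_x(c)t$ for all $x$. Then $(c,u)$ is reached from $(c,u-r(c)t)$ if nothing is injected. This contributes density $\e^{-\Lambda t}w(c)$.

\item \emph{One packet leaves the network.} Suppose $u_y \ge t$ for all $y$. Choose a path $P$ and a time $s \in (0,t)$, and let $x$ be a new packet in the last stage of $P$. Start in $c+x$ with timer $b - s\, r_x(c+x)$ for $x$, and with timer $u_y - s\,r_y(c+x) - (t-s)\,r_y(c) \ge 0$ for each other packet $y$. If nothing is injected, $x$ leaves at time $s$ and we end in $(c,u)$. The map from $(s,u)$ to the initial timers has Jacobian $r_x(c+x)$ in absolute value. By~\eqref{eq:flux}, the contribution is $\e^{-\Lambda t}\lambda_P w(c)\,ds$. Over all $P$ and $s$, this gives $\Lambda t\, \e^{-\Lambda t}w(c)$.

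\item \emph{One packet enters a stage.} Suppose $u_x < r_x(c)t$ for one packet $x$, and $u_y\ge t$ for all others. As $r_x(c)>0$, we have $c=c_0+x$ for $c_0=c-x$. Let $x$ enter its stage at time $s = t - u_x/r_x(c)$, and let this be the only event. If the stage is the first one of its path, the event is an injection into $c_0$, which has density $\e^{-\Lambda t}\lambda_{P(x)} w(c_0)\,ds$. Otherwise, we start in $c_0+x'$, where $x'$ is the same packet in its preceding stage. The calculation of the previous case gives the same density. We have $|ds| = du_x / r_x(c)$, so by~\eqref{eq:flux} the contribution is $\e^{-\Lambda t}w(c)$.
\end{itemize}

On the states with no timer below $t$, the first two cases give $\mu_t \ge \e^{-\Lambda t}(1+\Lambda t)\mu = (1-O(t^2))\mu$. The states with exactly one timer below $t$ have $\mu$-measure $O(t)$. On them, the first or the third case gives $\mu_t \ge (1-O(t))\mu$. The remaining states have $\mu$-measure $O(t^2)$, because the second moment is finite. Since $\mu_t$ and $\mu$ have the same total mass, their total variation distance is $O(t^2)$.

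Running the process does not increase the total variation distance. Splitting an arbitrary time $t$ into $k$ equal parts thus bounds the distance between $\mu_t$ and $\mu$ by $k\cdot O(t^2/k^2)$. Letting $k\to\infty$ shows that $\pi = \mu/H(\rho)$ is stationary. Under $\pi$, two events occur within a given interval of length $t$ with probability $O(t^2)$. So simultaneous events have probability zero.

Without injections, the network empties from any state in finite time, because only finitely many configurations can occur and some timer runs in each of them. Therefore every stationary distribution gives positive mass to the empty state. Distinct ergodic distributions are mutually singular, so $\pi$ is unique and ergodic.

Under $\pi$, the expected number of packets at link $\ell$ is $\rho_\ell\, \partial \ln H/\partial\rho_\ell$. A stage $(P,j)$ at this link accounts for a fraction $\lambda_P/F(\ell)$ of them. Hence the expected number of packets of $P$ is $\lambda_P L_P$. By Little's law, their expected time in the network is $L_P$, and the averages converge by ergodicity. Finally, the initially empty process is the stationary process conditioned on an event of probability $1/H(\rho)$. This conditioning preserves almost sure statements and increases non-negative expectations by at most a factor of $H(\rho)$.
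\end{proof}

\section{Dynamic Scheduling Protocol for Conflict Graphs}
\label{sec:graph}
In this section, a link can emit two distinguishable signals, \textsc{enter} and \textsc{exit}. They take no time and are heard by the endpoints of exactly the conflicting links. They do not identify their sender. As in continuous-time models of carrier sensing~\cite{JW}, this idealizes signals that are much shorter than a packet. Each packet runs Algorithm~\ref{alg:graph} on each hop. A node that holds several packets runs one copy for each of them.

\begin{algorithm}[ht]
\caption{One visit of a packet to link $\ell$}
\label{alg:graph}
Emit \textsc{enter} on $\ell$, then set the counter and the timer to $0$\;
Add $1$ to the counter for each later \textsc{enter} heard, and subtract $1$ for each \textsc{exit}\;
Let the timer run at speed $1$ while the counter is $0$, and stop it otherwise\;
When the timer reaches $1$, transmit the packet without interruption\;
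When the timer reaches $2$, emit \textsc{exit} and begin the next visit\;
\end{algorithm}

When the transmission starts, the timer is $1$ and the counter is $0$. From then on, the receiver can track both itself, so it knows when the next visit begins.

To state the result, we define for $U \subseteq E$ the independence polynomial
\[
Q_U(\rho) = \sum_{S} (-1)^{|S|} \prod_{\ell\in S} \rho_\ell \enspace,
\]
where $S$ ranges over the subsets of $U$ in which no two distinct links conflict.

\begin{theorem}
\label{thm:graph}
All transmissions of Algorithm~\ref{alg:graph} succeed. Let $\rho=2F$, and assume $Q_E(z\rho)>0$ for all $z\in[0,1]$. Then the protocol is stable, and the mean time from the injection on a path $(\ell_1,\dots,\ell_d)$ to the last \textsc{exit} signal is exactly
\[
2\sum_{j=1}^d \frac{Q_{E\setminus N[\ell_j]}(\rho)}{Q_E(\rho)} \enspace.
\]
If $\lambda \le 1/(2\e)$, then the assumption holds and the mean latency of every path of length $d$ is at most $2\e d$.
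\end{theorem}

The assumption on $Q_E$ is one of the equivalent forms of Shearer's condition~\cite{Shearer,SS}.

\subsection{Successful Transmissions}
We first note that the counter of a packet $x$ equals the number of conflicting visits that began after the visit of $x$ and are still going on. This follows by induction on the signals. Indeed, while $x$ is present, a conflicting packet that entered before $x$ has a positive counter and cannot exit. So each \textsc{exit} that $x$ hears belongs to an \textsc{enter} that it has counted.

\begin{lemma}
\label{lem:collision}
Each transmission is completed within its visit, and no two transmissions on conflicting links overlap.
\end{lemma}

\begin{proof}
Let a visit $x$ last from $s_x$ to $t_x$, and let its timer reach $1$ at time $\tau_x$. Speeds are at most $1$, so $s_x+1 \le \tau_x \le t_x-1$. This gives the first claim.

Now consider a conflicting visit $y$ with $s_y>s_x$. Between $s_y$ and $t_y$, the timer of $x$ is stopped or has already expired. Hence $\tau_x \le s_y \le \tau_y-1$ or $\tau_x \ge t_y \ge \tau_y+1$.
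\end{proof}

\subsection{Packet Latency}
We describe the protocol as a discipline with $b=2$. Join any two packets at conflicting links by an edge, directed from the later visit to the earlier one. The additional data of a configuration is this acyclic orientation. Inserting $x$ directs all its edges away from $x$, and removing $x$ deletes them. The timer of $x$ runs if and only if $x$ has no incoming edge, which is the case if and only if $c=(c-x)+x$. Every non-empty acyclic orientation has such a packet. Thus the discipline is balanced with $\Psi \equiv 1$.

The following is the Cartier--Foata identity in our notation.

\begin{lemma}
\label{lem:cf}
As formal power series, $H \cdot Q_E = 1$.
\end{lemma}

\begin{proof}
Consider pairs $(c,S)$, where $S$ is a subset of the running packets of $c$. Count each pair with the weight that $c$ has in $H$ and with the sign $(-1)^{|S|}$. For every non-empty $c$, the signs cancel, so the total is $1$.

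On the other hand, a pair is determined by a set $S$ of pairwise non-conflicting packets and an arbitrary configuration of the remaining packets. All edges between the two parts point away from $S$. By the product rule for exponential generating functions, the total is $Q_E\cdot H$.
\end{proof}

\begin{lemma}
\label{lem:lll}
Assume $\sum_{\ell'\in N[\ell]}\rho_{\ell'} \le 1/\e$ for all $\ell$. Then $Q_E(\rho)>0$ and $Q_{E\setminus N[\ell]}(\rho) \le \e\, Q_E(\rho)$ for all $\ell$.
\end{lemma}

\begin{proof}
We show by induction on $|U|$ that $Q_U \ge \exp(-\e\rho_\ell)\,Q_{U\setminus\{\ell\}} > 0$ for all $\ell\in U$, starting from $Q_\emptyset=1$. Let $a = \e\rho_\ell$. Removing the other links of $N[\ell]$ one at a time, the induction hypothesis gives $Q_{U\setminus N[\ell]} \le \e^{1-a}\,Q_{U\setminus\{\ell\}}$. Therefore
\[
Q_U = Q_{U\setminus\{\ell\}} - \rho_\ell\, Q_{U\setminus N[\ell]} \ge (1-a\e^{-a})\,Q_{U\setminus\{\ell\}} \ge \e^{-a}\,Q_{U\setminus\{\ell\}} \enspace,
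\]
where the last step uses $1+a\le\e^a$. Removing all links of $N[\ell]$ from $E$ in the same way proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
By Lemma~\ref{lem:collision}, a packet has been delivered by the time of its last signal. By Lemma~\ref{lem:cf}, $H(z\rho)$ is the power series in $z$ of the rational function $1/Q_E(z\rho)$. Its coefficients are non-negative. By Pringsheim's theorem, its radius of convergence is therefore the smallest positive zero of $Q_E(z\rho)$, which exceeds $1$. So Theorem~\ref{thm:timers} applies, and
\[
\frac{\partial \ln H}{\partial\rho_\ell} = -\frac{1}{Q_E}\cdot\frac{\partial Q_E}{\partial\rho_\ell} = \frac{Q_{E\setminus N[\ell]}}{Q_E} \enspace.
\]
If $\lambda\le1/(2\e)$, then Lemma~\ref{lem:lll} applies to $z\rho$ for all $z\in[0,1]$. It verifies the assumption and bounds each ratio by $\e$.
\end{proof}

\section{Dynamic Scheduling Protocol for Weighted Interference}
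\label{sec:weighted}
For general weights, a packet cannot stop for every newcomer that interferes with it, because there may be arbitrarily many weak ones. So we let all timers run, at fractional speeds.

A configuration $c$ is now just a set of packets with their stages. An \emph{ordered forest} on $c$ is a partition of $c$ into rooted trees in which the children of each vertex are linearly ordered. The trees themselves are not ordered. The weight of a forest is the product of $V_{x,y}$ over its edges. Let $\Psi(c)$ be the total weight of all ordered forests on $c$. The forest without edges shows $\Psi(c)\ge1$. We set $r_x(c) = \Psi(c-x)/\Psi(c)$ and use Algorithm~\ref{alg:weighted}. It needs the matrix $V$ and the current positions of the packets, but not the rates.

\begin{algorithm}[ht]
\caption{Scheduling with weighted interference}
\label{alg:weighted}
Run timers of length $b=12$ at the speeds $r_x(c)$\;
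\For{each integer time}{
Let $C$ be the set of packets with timer in $[4,8]$ not yet transmitted in their current visit\;
Set $S:=\emptyset$ and apply the following two rules until neither applies\;
\quad Add a packet $x\in C\setminus S$ with $\sum_{y\in S}V_{x,y}\le 1/2$\;
\quad Remove a packet $x\in S$ with $\sum_{y\in S\setminus\{x\}}V_{x,y}\ge 1$\;
Transmit the packets in $S$\;
}
\end{algorithm}

As $V$ is symmetric, each application of a rule increases the potential $\frac34|S| - \sum_{\{x,y\}\subseteq S}V_{x,y}$ by at least $1/4$, where the sum is over pairs of distinct packets. So the local search ends after at most $3|C|$ steps. Since the second rule does not apply at the end, all transmissions succeed.

\begin{theorem}
\label{thm:weighted}
For every symmetric matrix $V$ and every injection rate $\lambda\le1/54$, Algorithm~\ref{alg:weighted} is stable, and the mean latency of every path of length $d$ is at most $36d$.
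\end{theorem}

\subsection{Successful Transmissions}
The timers do not wait for the transmissions. We therefore have to show that each packet is selected in each of its visits. This rests on two properties of the speeds. A packet is slow if it has many neighbors, and its neighbors together cannot be fast.

\begin{lemma}
\label{lem:speeds}
For every configuration $c$ and every $x\in c$,
\[
\text{(a)}\quad r_x(c)\Bigl(1+\sum_{y\ne x}V_{x,y}\Bigr)\le1 \qquad\text{and}\qquad \text{(b)}\quad \sum_{y\ne x}V_{x,y}\,r_y(c)\le1 \enspace.
\]
\end{lemma}

\begin{proof}
Take an ordered forest on $c-x$. Add $x$ as an isolated root, or as a leaf that becomes the first child of some $y$. All forests obtained in this way are distinct, so $\Psi(c)\ge\Psi(c-x)(1+\sum_{y \ne x} V_{x,y})$. This is (a).

For (b), take any $y\ne x$ and an ordered forest on $c-y$. Add $y$ as a leaf that becomes the first child of $x$. The resulting forest determines $y$ and the original forest. Hence $\Psi(c)\ge\sum_{y\ne x}V_{x,y}\Psi(c-y)$.
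\end{proof}

In particular, all speeds are in $(0,1]$, and the discipline is balanced. We call the time interval in which the timer of a visit is in $[4,8]$ its \emph{window}.

\begin{lemma}
\label{lem:window}
Let a visit $x$ have a window $J$ of length $T$. The other visits $y$ whose windows intersect $J$ satisfy $\sum_y V_{x,y}\le T/2-1$.
\end{lemma}

\begin{proof}
First consider those visits $y$ that begin or end during $J$. At some time in $J$, the timer of such a visit is in $[4,8]$. At another time in $J$, it is $0$ or $12$. So it advances by at least $4$ during $J$. Integrating Lemma~\ref{lem:speeds}(b) over $J$ shows that these visits have total weight at most $T/4$.

The remaining visits are present throughout $J$. Let $A$ be their total weight. By Lemma~\ref{lem:speeds}(a), the speed of $x$ during $J$ is at most $1/(1+A)$. The timer of $x$ advances by exactly $4$ during $J$, so $4\le T/(1+A)$. Thus $A\le T/4-1$, and adding the two bounds proves the lemma.
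\end{proof}

\begin{lemma}
\label{lem:served}
Every visit contains a successful transmission of its packet.
\end{lemma}

\begin{proof}
Suppose the visit $x$ is never selected. Its window, of length $T$, contains more than $T-1$ integer times. At each of them the first rule does not apply to $x$, so visits of total weight more than $1/2$ are selected. Their windows intersect that of $x$, and no visit is selected twice. Their total weight therefore exceeds $(T-1)/2$, contradicting Lemma~\ref{lem:window}.

The visit lasts at least four time units beyond its window, so the transmission is completed in time.
\end{proof}

\subsection{Packet Latency}
It remains to show that the timers are not too slow.

\begin{lemma}
\label{lem:forest}
If $\norm{V\rho}\le2/9$, then $H(\frac98\rho)<\infty$, and $\partial\ln H/\partial\rho_f\le3$ for every link $f$.
\end{lemma}

\begin{proof}
Let $T_\ell$ be the exponential generating function of ordered trees whose root is at link $\ell$. A forest is a set of trees, and a tree is a root with a sequence of subtrees. Therefore
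\[
\ln H = \sum_\ell T_\ell \qquad\text{and}\qquad T_\ell = \rho_\ell\sum_{k\ge0}\bigl((VT)_\ell\bigr)^k \enspace.
\]
Suppose $\norm{V\rho}\le\sigma$, and let $a\geq 1$ satisfy $a = 1/(1-a\sigma)$. Induction on the height of the trees shows $T_\ell\le a\rho_\ell$ for all $\ell$. Taking $\sigma=1/4$ and $a=2$ shows that $H(\frac98\rho)$ is finite. In particular, the derivatives at $\rho$ are finite.

For $\rho$ itself, take $\sigma=2/9$ and $a=3/2$. Then $(VT)_\ell\le1/3$, and $s_\ell := 1/(1-(VT)_\ell)$ is at most $3/2$. Let $y_\ell=\partial T_\ell/\partial\rho_f \geq 0$. Differentiating $T_\ell=\rho_\ell s_\ell$ gives
\[
y_\ell = \mathbf 1_{\{\ell=f\}}\,s_\ell + \rho_\ell\, s_\ell^2\sum_{\ell'}V_{\ell,\ell'}\,y_{\ell'} \enspace.
\]
We sum over $\ell$ and use the symmetry of $V$ to get
\[
\sum_\ell y_\ell \le \frac32+\frac94\sum_{\ell'}(V\rho)_{\ell'}\,y_{\ell'} \le \frac32+\frac12\sum_{\ell'}y_{\ell'} \enspace.
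\]
Hence $\partial\ln H/\partial\rho_f=\sum_\ell y_\ell\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
By Lemma~\ref{lem:served}, a packet is delivered before its last timer expires. For $\rho=12F$, we have $\norm{V\rho}\le12/54=2/9$. Theorem~\ref{thm:timers} and Lemma~\ref{lem:forest} yield stability and $L_P\le12\cdot3\cdot d$.
\end{proof}

In applications, it can help to separate some links in time.

\begin{observation}
\label{obs:classes}
Partition the links into $K$ classes, and let $V'$ be obtained from $V$ by setting the entries between different classes to $0$. If $\norm{V'F}\le1/(54K)$, there is a stable protocol with mean latency at most $36Kd$.
\end{observation}

\begin{proof}
Run Algorithm~\ref{alg:weighted} with the matrix $V'$, taking $K$ slots as one time unit. Transmit the selected packets of the $k$th class in the $k$th of these slots.
\end{proof}

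\section{Application to the SINR Model}
Each link $\ell=(s,r)$ now consists of a sender and a receiver in a metric space with distance $\delta$, and it has a fixed power $p(\ell)$. Let $\alpha>0$ be the path-loss exponent, $\beta>0$ the SINR threshold, and $\nu\ge0$ the noise. A transmission on $\ell$ succeeds if and only if
\[
\frac{p(\ell)}{\delta(s,r)^\alpha} \ge \beta\Bigl(\nu+\sum_{\ell'=(s',r')}\frac{p(\ell')}{\delta(s',r)^\alpha}\Bigr) \enspace,
\]
where the sum is over the other ongoing transmissions. Let $\Delta$ be the ratio of the largest to the smallest link length. Constants in this section may depend on $\alpha$ and $\beta$.

We assume that powers are \emph{monotone and sublinear}. That is, $p(\ell)$ is a non-decreasing function of the link length, and $p(\ell)/\delta(s,r)^\alpha$ is a non-increasing one. This includes uniform, square-root, and linear powers. We also assume a \emph{noise margin}, namely $p(\ell)/\delta(s,r)^\alpha\ge2\beta\nu$ for all links.

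For distinct links, the affectance of $\ell'$ on $\ell$ is
\[
a(\ell',\ell)=\min\left\{1,\ \frac{\beta\,p(\ell')/\delta(s',r)^\alpha}{p(\ell)/\delta(s,r)^\alpha-\beta\nu}\right\} \enspace.
\]
We set $V_{\ell,\ell'}=\max\{a(\ell,\ell'),a(\ell',\ell)\}$ and $V_{\ell,\ell}=1$. This matrix satisfies the assumption of Section~\ref{sec:model}.

\begin{corollary}
\label{cor:sinr}
Let $K=\lfloor\log_2\Delta\rfloor+1$. For monotone sublinear powers with a noise margin in any metric space, there is a centralized $O(K)$-competitive protocol with mean latency $O(Kd)$.
\end{corollary}

\begin{proof}
Partition the links into $K$ classes in which lengths differ by at most a factor of $2$. Consider one class, and scale its lengths to lie in $[1,2]$. Its powers differ by at most a factor of $2^\alpha$, and we have $|\delta(s',r)-\delta(s',s)|\le2$. Together with the noise margin, this shows that both $a(\ell',\ell)$ and $V_{\ell,\ell'}$ are within constant factors of
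\[
\omega(\ell,\ell')=(1+\delta(s,s'))^{-\alpha} \enspace.
\]

Let $S$ be a non-empty set of links of this class that can succeed simultaneously, and let $\ell$ be any link of the class. Choose $\ell^*\in S$ whose sender $s^*$ is closest to $s$. Then $\delta(s^*,s')\le2\delta(s,s')$ for all $\ell'\in S$. Since $\ell^*$ succeeds, the affectances on it sum to at most $1$. Therefore
\begin{equation}
\label{eq:sinr}
\sum_{\ell'\in S}\omega(\ell,\ell')\le2^\alpha\sum_{\ell'\in S}\omega(\ell^*,\ell')=O(1) \enspace.
\end{equation}
So any traffic that can be served stably has $\norm{V'F}=O(1)$, and Observation~\ref{obs:classes} applies.
\end{proof}

\begin{corollary}
Assume in addition that the nodes lie in the plane, $\alpha>2$, and $\Delta=O(1)$. Then Algorithm~\ref{alg:graph}, with a suitable signal range, is constant-competitive with mean latency at most $2\e d$.
\end{corollary}

\begin{proof}
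Scale the shortest link to length $1$. As $\Delta$ is constant, the estimates of the previous proof hold with all links in one class. Let two links conflict if their senders have distance at most $R$.

In a set without conflicts, only $O(k)$ senders have a distance in $[kR,(k+1)R]$ from a given sender. The total affectance on a link of the set is thus $O(R^{-\alpha}\sum_{k\ge1} k^{1-\alpha})$. This is less than $1$ for a sufficiently large constant $R$, so all transmissions succeed.

By~\eqref{eq:sinr}, at most $O((1+R)^\alpha)=O(1)$ links of any $N[\ell]$ can succeed simultaneously. So any traffic that can be served stably has rate $O(1)$ in this conflict graph, and the claim follows from Theorem~\ref{thm:graph}.
\end{proof}

\section{Further Applications}

\subsection{Bounded Independence}
Suppose that no neighborhood $N[\ell]$ of a conflict graph contains more than $\kappa$ pairwise non-conflicting links. For example, $\kappa\le2$ if links conflict when they share a node, and $\kappa\le5$ if the conflict graph is a unit disk graph. No protocol is stable for $\lambda>\kappa$. Theorem~\ref{thm:graph} therefore gives the following, without any assumption on degrees or geometry.

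\begin{corollary}
\label{cor:kappa}
On such a conflict graph, Algorithm~\ref{alg:graph} is $2\e\kappa$-competitive with mean latency at most $2\e d$.
\end{corollary}

\subsection{Asymmetric Measures}
Let $W\in[0,1]^{E\times E}$ be any matrix with unit diagonal. Assume that $V_{\ell,\ell'}=\max\{W_{\ell,\ell'},W_{\ell',\ell}\}$ satisfies the assumption of Section~\ref{sec:model}. The rate $\norm{WF}$ used in~\cite{Kesselheim2012} can be much smaller than $\norm{VF}$.

\begin{corollary}
\label{cor:onesided}
Let $K=\lceil\log_2m\rceil+1$. If $F$ is known and $\norm{WF}\le1/(216K)$, there is a stable centralized protocol with mean latency at most $36Kd$.
\end{corollary}

\begin{proof}
Let $\lambda'=\norm{WF}$, and write $F(U)=\sum_{\ell\in U}F(\ell)$. For every $U\subseteq E$,
\[
\sum_{\ell\in U}F(\ell)\sum_{\ell'\in U}V_{\ell,\ell'}F(\ell')\le2\lambda'F(U) \enspace.
\]
So the links of $U$ whose inner sum is at most $4\lambda'$ carry at least half of $F(U)$. Starting with $U=E$, make these links a class, remove them, and repeat. As $F(E)\le m\lambda'$, the links that remain after $K-1$ rounds carry traffic at most $\lambda'$ in total. They form the last class. Now $\norm{V'F}\le4\lambda'$, and Observation~\ref{obs:classes} applies.
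\end{proof}

For conflict graphs with small inductive independence number and for monotone sublinear powers, this is the same order of throughput as in~\cite{Kesselheim2012}. For linear powers, the throughput obtained there is higher by a factor of order $\log m$.

\subsection{Static Instances}
The dynamic result also has a consequence for static scheduling. Consider a finite set of packets with paths of length at most $D$. Let $R(\ell)$ count the occurrences of $\ell$ in these paths, and let $I=\norm{VR}$.

\begin{corollary}
For every symmetric $V$, there is a random schedule in which each packet is delivered within $k\lceil54I+72D\rceil$ slots with probability at least $1-(7/8)^k$, for all $k\ge1$. In particular, its expected delivery time is $O(I+D)$.
\end{corollary}

\begin{proof}
Treat the path of each packet as a separate path with rate $1/(54I)$, so that $\lambda=1/54$. Simulate Algorithm~\ref{alg:weighted}, starting the timers in their stationary distribution. Lemma~\ref{lem:served} applies to all visits that begin after time $0$.

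Fix a packet. The number $N$ of its copies injected during $[0,54I]$ is Poisson with mean $1$. Let $X\le N$ count those with latency at most $72D$. In the stationary process, a copy injected at any given time has expected latency at most $36D$. Markov's inequality thus gives $\Ex{X}\ge1/2$. Furthermore, $\Ex{X^2}\le\Ex{N^2}=2$. Hence $\Pr{X>0}\ge\Ex{X}^2/\Ex{X^2}\ge1/8$.

If $X>0$, the real packet follows one of these copies. All other simulated transmissions are omitted, which only reduces interference. Repeating the construction independently proves the claim.
\end{proof}

\section{Limits of Size-Independent Latency}
The ratio in Corollary~\ref{cor:kappa} grows with $\kappa$, whereas the protocols of~\cite{JW,SST} achieve optimal throughput on every conflict graph. We show that this loss is the price of a latency that does not depend on the network size.

\begin{theorem}
\label{thm:lower}
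For all $\kappa\ge5$ and $k\ge2$, there is a conflict graph with $m=\kappa k$ links and independence number $\kappa$, together with single-hop traffic at a $4/\kappa$ fraction of its capacity, on which every protocol has mean latency at least $m/(128\kappa)$, averaged over all packets. This holds even for centralized protocols that know all injections in advance.
\end{theorem}

\begin{proof}
Take $k$ groups of $\kappa$ links each. Distinct links conflict if and only if they are in different groups. Serving the groups in turn gives each link a capacity of $1/k$. We inject packets at rate $4/(\kappa k)$ on each link. So each group has rate $4/k$, and the total rate is $4$.

Let $L=k/128$, and suppose the mean latency is less than $L$. Call a packet \emph{quick} if its latency is at most $4L$. In the long run, at least three quarters of the packets are quick. Call a packet \emph{isolated} if no other packet of its group is injected within $4L$ time units before or after it. Almost surely, the long-run fraction of isolated packets is $\exp(-32L/k)=\e^{-1/4}>3/4$. Thus, at least $(2-o(1))t$ of the packets injected by time $t$ are both quick and isolated.

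No two of these packets are transmitted successfully at overlapping times. In different groups they conflict, and in the same group one is delivered before the other is injected. However, the interval $[0,t+4L]$ contains at most $t+4L$ disjoint unit intervals. For large $t$, this is a contradiction.
\end{proof}

The instance has injection rate $\lambda\le4$. So the admissible rates in Theorems~\ref{thm:graph} and~\ref{thm:weighted} are also optimal up to constant factors.

\section{Discussion and Open Problems}
Under a symmetric linear interference measure and stochastic injection at a small constant rate, interference costs only a constant factor in mean latency. For conflict graphs, this is achieved without a global clock and without any parameter. Kesselheim~\cite{Kesselheim2012} asked whether a protocol must know the network size, the injection rate, and the window size of the adversary. For Poisson injection, Algorithm~\ref{alg:graph} shows that the first two are not needed even for latency of optimal order, provided that carrier signals are available. It is open whether latency $O(d)$ on arbitrary paths can be achieved from acknowledgements alone, or with signals of positive duration.

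For weighted interference, we do not know how to evaluate $\Psi$ efficiently. Any other weight function that satisfies Lemmas~\ref{lem:speeds} and~\ref{lem:forest} up to constants would serve equally well. A locally computable one would be a step towards a distributed protocol.

Finally, we do not know whether the factor $\log m$ in Corollary~\ref{cor:onesided} can be avoided. Our approach also relies on stationarity. It does not cover adversarial injection, and its bound for an individual packet injected soon after an empty start depends on the network.

\begin{thebibliography}{99}
\small
\bibitem{AHM} E.~I. \'Asgeirsson, M.~M. Halld\'orsson, and P.~Mitra. Wireless network stability in the SINR model. arXiv:1210.4446, 2012.
\bibitem{BP} T.~Bonald and A.~Prouti\`ere. Insensitivity in processor-sharing networks. \emph{Performance Evaluation}, 49, 2002.
\bibitem{CF} P.~Cartier and D.~Foata. \emph{Probl\`emes combinatoires de commutation et r\'earrangements}. Springer, 1969.
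\bibitem{EMPS} A.~El Gamal, J.~Mammen, B.~Prabhakar, and D.~Shah. Optimal throughput-delay scaling in wireless networks, part II: Constant-size packets. \emph{IEEE Trans. Inf. Theory}, 52, 2006.
\bibitem{FKV} A.~Fangh\"anel, T.~Kesselheim, and B.~V\"ocking. Improved algorithms for latency minimization in wireless networks. In \emph{Proc. ICALP}, 2009.
\bibitem{GL} L.~A. Goldberg and J.~Lapinskas. The instability of all backoff protocols. arXiv:2602.21315, 2026.
\bibitem{GMPS} L.~A. Goldberg, P.~D. MacKenzie, M.~Paterson, and A.~Srinivasan. Contention resolution with constant expected delay. \emph{J. ACM}, 47, 2000.
\bibitem{JS} S.~Jagabathula and D.~Shah. Optimal delay scheduling in networks with arbitrary constraints. In \emph{Proc. SIGMETRICS}, 2008.
\bibitem{JW} L.~Jiang and J.~Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. \emph{IEEE/ACM Trans. Netw.}, 18, 2010.
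\bibitem{Kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{Kesselheim2012} T.~Kesselheim. Dynamic packet scheduling in wireless networks. In \emph{Proc. PODC}, 2012. arXiv:1203.1226.
\bibitem{LMR} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 14, 1994.
\bibitem{SV} C.~Scheideler and B.~V\"ocking. From static to dynamic routing: Efficient transformations of store-and-forward protocols. \emph{SIAM J. Comput.}, 30, 2000.
\bibitem{SS} A.~D. Scott and A.~D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}, 118, 2005.
\bibitem{SST} D.~Shah, J.~Shin, and P.~Tetali. Efficient distributed medium access. arXiv:1104.2380, 2011.
\bibitem{STT} D.~Shah, D.~N.~C. Tse, and J.~N. Tsitsiklis. Hardness of low delay network scheduling. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
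\bibitem{SWZ} D.~Shah, N.~S. Walton, and Y.~Zhong. Optimal queue-size scaling in switched networks. \emph{Ann. Appl. Probab.}, 24, 2014.
\bibitem{Shearer} J.~B. Shearer. On a problem of Spencer. \emph{Combinatorica}, 5, 1985.
\bibitem{Viennot} G.~X. Viennot. Heaps of pieces, I: Basic definitions and combinatorial lemmas. In \emph{Combinatoire \'enum\'erative}. Springer, 1986.
\bibitem{Whittle} P.~Whittle. Partial balance and insensitivity. \emph{J. Appl. Probab.}, 22, 1985.
\end{thebibliography}

\end{document}
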